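# Fewer measurements can give larger basins of attraction in non-convex sparse spike estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic size of the basin of attraction of gradient descent for the estimation of $k$ spikes in $\mathbb R^d$ from $m$ Gaussian random Fourier measurements at resolution $\lambda$. The result covers every $m$ that exceeds the parameter count $kd/2$ by a fixed factor. The dimension is fixed, the amplitudes are known and equal, and there is no noise. The positions are drawn at random in a ball whose radius is at least a large power of $m$, depending on the accuracy sought.

In this setting, the Euclidean radius of the basin is not monotone in $m$. When $2m/(kd)\to\alpha>1$, it is $\lambda\log m/(2\kappa(\alpha))$ to leading order, where $\kappa$ is an explicit increasing function that vanishes at $\alpha=1$. The radius falls to $\lambda\sqrt{\log m}$ when $m$ reaches the order $k\log k$. The cause is a long-range attraction created by small motions of the correctly placed spikes. We also compute the radius of strong convexity, which varies in the opposite direction.

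## 1 Introduction

Off-the-grid spike estimation [4] asks for a measure $x_0=\sum_{j=1}^k\delta_{t_j^*}$ on $\mathbb R^d$, given linear measurements $y=Ax_0\in\mathbb C^m$. As in [1], we take unit amplitudes and no noise. We use the Gaussian random Fourier measurements

$$(Ax)_l=\frac1{\sqrt m}\int e^{-\mathrm i\langle\omega_l,t\rangle}\,\mathrm dx(t),\qquad \omega_1,\dots,\omega_m\ \text{i.i.d. }\mathcal N(0,\lambda^{-2}I_d).\tag{1}$$

The positions $\theta^*=(t_1^*,\dots,t_k^*)$ are estimated by gradient descent on

$$g(\theta)=\Big\|A\sum_{j=1}^k\delta_{t_j}-y\Big\|_2^2,\qquad\theta=(t_1,\dots,t_k)\in\mathbb R^{kd}.\tag{2}$$

We ask how far from $\theta^*$ the descent may start, and how this distance depends on $m$.

In [2, 3], basins of attraction are derived from a restricted isometry property. This property has been established for $m$ of order $k^2d$, up to logarithms [5, 6], whereas experiments succeed with $m$ of order $kd$ [7]. Traonmilin, Aujol, Bénard and Leclaire [1] asked whether the resulting sizes are tight. For one spike, which they regard as the most favorable case, they gave upper and lower bounds of the form $\lambda(1-O(m^{-1/2}))$ on the radius of strong convexity. They also pointed out that convexity cannot explain the behavior of the descent beyond distance $\lambda$. Local regions of convergence for other measurement models are certified in [9, 10, 11]. Spurious local extrema at moderate $m$ are documented numerically in [8].

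These works suggest that more measurements enlarge the basin and that more spikes reduce it. We show that this is right for convexity and can be wrong for attraction.

Let $\alpha=2m/(kd)>1$ be the number of real equations per unknown. Define $\kappa=\kappa(\alpha)>0$ by

$$\mathbb E\,\frac{|\xi|^2}{\kappa^2+|\xi|^2}=\frac1\alpha,\qquad \xi\sim\mathcal N(0,I_d).\tag{3}$$

It increases from $0$ to $\infty$ with $\alpha$, and $\kappa^2\sim 2m/k$ for large $\alpha$. Set

$$B=\begin{cases}\dfrac{\log m}{2\kappa}+\dfrac\kappa2&\text{if }\kappa^2\le\log m,\\[2mm] \sqrt{\log m}&\text{if }\kappa^2\ge\log m.\end{cases}\tag{4}$$

### Contributions

Our results hold as $m\to\infty$, for fixed $d$, for $\alpha$ bounded away from $1$, and for random, widely spread positions (Assumption 2.1).

- In Section 3, we prove that gradient descent with a small fixed step converges linearly to $\theta^*$ from every point within distance $(1-\eta)\lambda B$, for any fixed accuracy $\eta$.
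- In Section 4, we prove that $g$ has a spurious local minimizer within distance $(1+\eta)\lambda B$. Hence $\lambda B$ is the true radius to leading order. In particular, keeping only $O(k)$ out of $k^2$ measurements enlarges the radius by a factor of order $\sqrt{\log k}$.
- In Section 5, we compute the limiting radius of strong convexity. It increases from $0$ to $\lambda$ with $\alpha$.

The frequencies in (1) are unweighted, as in the experiments of [1] and in [6]. The multi-spike theorem of [1] uses weighted frequencies, which we do not treat. Our results contradict no theorem of [1], whose upper bound concerns convexity.

Several ingredients come from elsewhere. The approximation of a random projector in Lemma 2.3 is a block version, with moment bounds, of the formula of Dereziński, Liang, Liao and Mahoney [12]. Lemma 2.2 adapts the barrier method of [13, 14]. The elimination of all spikes but one follows the idea of a particle coupled to a linear bath [15], and the path length estimate is of Łojasiewicz type. A non-monotone dependence on the sample size is well known for the risk of linear regression [16]. Here it concerns the landscape of a noiseless problem.

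## 2 Tools

**Definition 2.1** ([1, Definition 3.4])**.** A set $\Lambda\ni\theta^*$ is a *strong basin of attraction* if there is $\tau_0>0$ with the following property. For all $\tau\in(0,\tau_0]$ and $\theta_0\in\Lambda$, the iterates $\theta_{n+1}=\theta_n-\tau\nabla g(\theta_n)$ remain in $\Lambda$ and converge to $\theta^*$ at a linear rate.

With $\Lambda_\beta=\{\theta:\|\theta-\theta^*\|_2<\beta\}$, we study

$$\beta_{\rm att}=\sup\{\beta:\Lambda_\beta\text{ is contained in a strong basin of attraction}\},$$
$$\beta_{\rm cvx}=\sup\{\beta:g\text{ is strongly convex on }\Lambda_\beta\}.$$

**Assumption 2.1.** The numbers $d\ge1$, $\delta>0$ and $\eta\in(0,1/2)$ are fixed, $k\ge1$, and $\alpha\ge1+\delta$. The positions $t_j^*$ are independent of each other and of the frequencies. They are uniform in a ball of radius $R\ge\lambda m^{10q}$, where $q$ is a fixed even integer larger than $100(4d+6)/\eta$.

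We have not optimized the exponent. "With high probability" means with probability tending to $1$ as $m\to\infty$, uniformly in $k$ and $R$.

**Conventions.** In lemmas and proofs we rescale so that $\lambda=1$. It suffices to consider sequences of instances along which $\alpha$ converges in $[1+\delta,\infty]$. We fix an arbitrary $\pi_0>0$ and bound failure probabilities by $10\pi_0+o(1)$. Positive constants $c,C$ may depend on $d,\delta,\eta,\pi_0$. We set

$$L=\log m,\qquad\gamma=\eta/100,\qquad\varepsilon=m^{-1/2+\gamma}.$$

We write $X\lesssim Y$ for $X\le CL^CY$, and $\operatorname{av}(f)=\frac1m\sum_lf_l$. Note that $\kappa\ge c$ and $\sqrt L\le B\le CL$.

### The effective kernel

Define

$$\bar p(\omega)=\frac{\kappa^2}{\kappa^2+|\omega|^2},\quad s=\frac{\kappa^2}{\alpha d},\quad K(v)=\mathbb E[\bar p(\xi)\cos\langle\xi,v\rangle],\quad V=K(0)-K.\tag{5}$$

By (3), $\mathbb E[\bar p(\xi)\xi\xi^T]=sI$, so $s$ increases from $0$ to $1$ with $\alpha$. The function $K$ is radial, and we also write it as $K(r)$.

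Let $\Phi(r)=r^2/2$ for $r\le\kappa$ and $\Phi(r)=\kappa r-\kappa^2/2$ for $r\ge\kappa$. Then $\Phi$ is convex, $\Phi(0)=0$ and $\Phi(B)=L/2$.

**Lemma 2.1.** *For $r\le1$ we have $-K'(r)\ge cr$. For $r\ge1$,*

$$cr^{-d/2}e^{-\Phi(r)}\le K(r)\le(1+\Phi(r))e^{-\Phi(r)},\qquad -K'(r)\ge cK(r).\tag{6}$$

### Estimates on the measurements

We call the frequencies *typical* if the following hold.

- (T1) $\max_l|\omega_l|^2\le CL$ and $\operatorname{av}(|\omega|^{4d+16})\le C$.
- (T2) $\|\operatorname{av}(\bar p\,\omega\omega^T)-sI\|\le C/\sqrt m$.
- (T3) $|\sum_ln_l\omega_l|\ge m^{-3q-1}$ for all $n\in\mathbb Z^m$ with $0<\|n\|_1\le3q$.
- (T4) Every slab $\{|\langle\omega,e\rangle|\le x\}$ with $|e|=1$ contains a proportion at most $x+m^{-1/4}$ of the frequencies.

This has probability at least $1-\pi_0-o(1)$. Indeed, (T1) is standard and (T2) is Chebyshev's inequality. Property (T3) is a union bound over at most $(2m+1)^{3q}$ Gaussian vectors, and (T4) is the uniform law of large numbers for slabs.

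By (T4), for each fixed $c>0$ there is $c'>0$ such that, for large $m$,

$$0\le w_l\le1\ \text{ and }\ \operatorname{av}(w)\ge c\quad\Longrightarrow\quad\operatorname{av}(w\,\omega\omega^T)\succeq c'I.\tag{7}$$

We identify $\mathbb C^m$ with the Euclidean space $\mathbb R^{2m}$. Let $u=\theta-\theta^*$, with blocks $u_j\in\mathbb R^d$ and $\|u\|_\infty=\max_j|u_j|$. Put

$$\psi_j(v)=A\delta_{t_j^*+v},\quad b_j(v)=\psi_j(v)-\psi_j(0),\quad J_j=D\psi_j(0),\quad n_j(v)=b_j(v)-J_jv.$$

Then $g=\|\rho(u)\|^2$ with $\rho(u)=\sum_jb_j(u_j)$. Also $\|\psi_j\|=1$ and $\|D\psi_j\|\le C$.

Let $J=[J_1,\dots,J_k]$, let $J_{-j}$ omit block $j$, and let $W_j=J_{-j}J_{-j}^T$. Let $P$, $P_j$ and $P_{ij}$ be the projectors onto the orthogonal complement of the columns of $J$, with respectively no block, block $j$, and blocks $i,j$ omitted. A superscript $+$ denotes the pseudo-inverse, and $\partial^a$ a derivative in $v$ with multi-index $a$.

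**Lemma 2.2.** *There is a constant $\sigma>0$ such that, for typical frequencies, the event*

$$\mathcal G=\Big\{J^TJ\succeq\sigma I,\ \ \sum_j\psi_j(0)\psi_j(0)^T\preceq LI\Big\}$$

*has probability at least $1-\pi_0-o(1)$. On $\mathcal G$, for $|a|\le3$ and all $z$,*

$$\sum_j\sup_{|v|\le L^2}\langle\partial^a\psi_j(v),z\rangle^2\lesssim\|z\|^2.\tag{8}$$

By Taylor's formula and duality, (8) gives $\|J\|\lesssim1$ and, for $\|u\|_\infty\le L^2$,

$$\begin{gathered}\|\rho(u)\|\lesssim\|u\|,\qquad\Big\|\sum_jn_j(u_j)\Big\|^2\lesssim\sum_j|u_j|^4,\\ \Big\|\sum_jDn_j(u_j)w_j\Big\|^2\lesssim\sum_j|u_j|^2|w_j|^2,\qquad\sum_j|Dn_j(u_j)^Tz|\lesssim\|u\|\|z\|.\end{gathered}\tag{9}$$

Suppose spike $j$ is displaced by $v$ and the other spikes compensate optimally to first order. Half of the remaining squared residual is

$$V_j(v)=\tfrac12\|P_jb_j(v)\|^2.$$

We compare it with $\hat V(v)=\operatorname{av}\big(\bar p\,(1-\cos\langle\omega,v\rangle)\big)$, whose mean is $V$.

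**Lemma 2.3.** *Fix typical frequencies, and let $\|\cdot\|_q$ be the $L^q$ norm over the positions. For all $j$, $v\in\mathbb R^d$ and $|a|\le d+2$,*

$$\|1_{\mathcal G}\,\partial^a(V_j-\hat V)(v)\|_q+\|1_{\mathcal G}\,(D\psi_j(v)^TP_jD\psi_j(v)-sI)\|_q\le C/\sqrt m.\tag{10}$$

**Lemma 2.4.** *Outside an event of probability $o(1)$, typical frequencies and $\mathcal G$ imply the following, for all $i\ne j$ and $|v|,|v'|\le L^2$:*

$$|\partial^a(V_j-V)(v)|\le\varepsilon\quad(|a|\le2),\qquad\|D\psi_j(v)^TP_jD\psi_j(v)-sI\|\le\varepsilon,\tag{11}$$

$$|\langle\partial^a\psi_j(v),\Gamma\,\partial^{a'}\psi_i(v')\rangle|\le\varepsilon\quad(|a|,|a'|\le3),\tag{12}$$

$$\|J_{-j}^+\partial^a\psi_j(v)\|_\infty\le\varepsilon\quad(|a|\le1).\tag{13}$$

*In (12), $\Gamma$ is any of $P_j$, $P_{ij}$, $e^{-tW_j}$ and $W_je^{-tW_j}$, with $0\le t\le L^2$.*

*Proof of Lemmas 2.1–2.4.* See Appendix A. □

## 3 A lower bound on the size of strong basins of attraction

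**Theorem 3.1.** *Under Assumption 2.1, with high probability, there is a strong basin of attraction of $\theta^*$ that contains*

1. *the ball $\Lambda_{(1-\eta)\lambda B}$;*
2. *every $\theta$ in which at most $m^{\eta/200}$ spikes are misplaced, each by at most $(1-\eta)\lambda B$.*

*Proof.* See Appendix B. □

The mechanism is as follows, with $\lambda=1$. If one spike is misplaced by a distance $r$ and the others are frozen, it feels an attraction of order $e^{-r^2/2}$. This competes with random forces of order $m^{-1/2}$, which win beyond $r=\sqrt{\log m}$.

During the descent, however, the other spikes move. Each moves very little, but together they span a fraction of about $1/\alpha$ of the measurement space. A small translation acts on frequency $\omega$ in proportion to $|\omega|$, so they mostly absorb the high frequencies of the residual. What remains is filtered by $\bar p$.

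The filtered kernel $K$ has a tail $e^{-\kappa r}$ in place of a Gaussian tail. With fewer measurements, more of the residual is absorbed, $\kappa$ is smaller, and the attraction reaches farther.

## 4 A matching upper bound

**Theorem 4.1.** *Under Assumption 2.1, with high probability, $g$ has a local minimizer $\theta\in\Lambda_{(1+\eta)\lambda B}$ with $g(\theta)>0$. Consequently, with high probability,*

$$(1-\eta)\lambda B\le\beta_{\rm att}\le(1+\eta)\lambda B.$$

*Proof.* See Appendix C. □

Since the obstruction is a local minimizer, the upper bound does not depend on the step size or on preconditioning.

**Corollary 4.1.** *Fix $d$. Let $k\to\infty$, with positions drawn as above and $\log(R/\lambda)/\log k\to\infty$. For fixed $\alpha>1$ and $b>1$, in probability,*

$$\frac{\beta_{\rm att}}{\lambda\log k}\to\frac1{2\kappa(\alpha)}\quad\text{if }m=\lceil\alpha kd/2\rceil,\qquad\qquad\frac{\beta_{\rm att}}{\lambda\sqrt{\log k}}\to\sqrt b\quad\text{if }m=\lceil k^b\rceil.$$

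*The first limit is strictly decreasing in $\alpha$ and tends to infinity as $\alpha\downarrow1$.*

*Proof.* Theorem 4.1 applies for every $\eta$. In the first case $\kappa$ converges, and in the second $\kappa^2\sim2k^{b-1}\gg\log m$. □

For $k=1$, Theorem 4.1 gives the radius $\lambda\sqrt{\log m}$. Since $B\ge\sqrt{\log m}$ always, one spike is, to leading order, the *least* favorable case for attraction in this model.

## 5 The size of basins of strong convexity

Let $F(r)=(1-r^2)e^{-r^2/2}$, the curvature profile of [1, Lemma 4.3]. Set $\mu=\sqrt{3(d+4)/(\alpha d)}$ and

$$B_c(\alpha)=\min\Big\{\sqrt{r^2+h^2}:\ r,h\ge0,\ \ s-1+F(r)-\mu h\le0\Big\}.$$

**Theorem 5.1.** *Under Assumption 2.1, $\beta_{\rm cvx}/\lambda-B_c(\alpha)\to0$ in probability.*

*Proof.* See Appendix D. □

As $\alpha$ grows, $s$ increases and $\mu$ decreases, so $B_c$ increases from $0$ to $1$. The limit $1$ agrees with [1]. For $\alpha<1$, the Hessian $2J^TJ$ at $\theta^*$ is singular, so the threshold $\alpha=1$ for local strong convexity is sharp.

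For example, take $d=1$ and $m=k$. Then $\kappa\approx0.61$. The limiting radius of convexity is about $0.07\lambda$, while the radius of attraction is about $0.82\,\lambda\log m$.

## 6 Conclusion

For widely spread random spikes, we have determined both the radius of attraction and the radius of strong convexity, down to any fixed factor above the parameter count. When $m$ is proportional to $k$, they vary in opposite directions. Convexity can therefore misrepresent both the size of the basin and its dependence on $m$.

The results are asymptotic, and we give no bound on the admissible step size. We do not cover unknown amplitudes, noise, dense configurations, or initializations in which all $k$ spikes have errors of order $\lambda$. The behavior when $\alpha\to1$ together with $m$ also remains open.

## A Proofs for Section 2

**Proof of Lemma 2.1.** Write $\bar p(\xi)=\int_0^\infty e^{-x(1+|\xi|^2/\kappa^2)}\mathrm dx$ and $w=1+2x/\kappa^2$. Then

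$$K(r)=\int_0^\infty w^{-d/2}e^{-x-r^2/(2w)}\mathrm dx,\qquad-K'(r)=\int_0^\infty\frac rw\,w^{-d/2}e^{-x-r^2/(2w)}\mathrm dx.$$

The minimum of $x+r^2/(2w)$ is $\Phi(r)$. It is attained at the point $x_*$ where $w=\max(1,r/\kappa)$. Integrating over $[x_*,x_*+1]$ gives the lower bound on $K$. Bounding the integrand by $\min(e^{-\Phi},e^{-x})$ gives the upper bound.

For $r\ge1$ we have $cr\le\Phi\le\kappa r$. The range $x>2\Phi$ contributes at most $e^{-2\Phi}$ to $K$, which is at most $K/2$ when $r$ exceeds a constant $r_0$. On the range $x\le2\Phi$ we have $w\le Cr$. Hence $-K'\ge cK$ for $r\ge r_0$. For $r\le r_0$, the range $x\le1$ gives $-K'\ge cr$, and $K\le1$. □

The next lemma replaces the phases $\langle\omega_l,t_j^*\rangle$ by independent ones.

**Lemma A.1.** *Fix typical frequencies. Let $x=\psi_j(0)$, and let $x^\circ=m^{-1/2}(e^{\mathrm i\varphi_l})_l$ have independent uniform phases. Every real polynomial $f$ of degree at most $3$ on $\mathbb R^{2m}$ satisfies $\|f(x)\|_q\le C\|f(x^\circ)\|_2$. Moreover $\mathbb E\,xx^T\preceq I/m$ and, for deterministic $z$ and $\Gamma$,*

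$$\|\langle x,z\rangle\|_q\le\frac{C\|z\|}{\sqrt m},\qquad\Big\|x^T\Gamma x-\frac{\operatorname{tr}\Gamma}{2m}\Big\|_q\le\frac{C\|\Gamma\|_F}m.\tag{14}$$

*Proof.* Normalize $\|f(x^\circ)\|_2=1$. As a function of the phases, $f$ has Fourier support in $\{\|n\|_1\le3\}$, so its coefficients have $\ell^1$ norm at most $Cm^{3/2}$.

We have $|\mathbb Ee^{\mathrm i\langle\zeta,t_j^*\rangle}|\le C/(R|\zeta|)$. Expanding $f^b$ and using (T3) gives, for integers $1\le b\le q$,

$$|\mathbb Ef(x)^b-\mathbb Ef(x^\circ)^b|\le Cm^{3q/2}\,m^{3q+1}/R\le Cm^{-5q}.$$

On the circle, the Fourier multiplier $(q-1)^{-|n|/2}$ is a contraction from $L^2$ to $L^q$ [17]. By tensorization, $\|f(x^\circ)\|_q\le(q-1)^{3/2}$. This proves the first claim.

The other claims follow from the first claim, the case $b=1$, the identity $\mathbb Ex^\circ x^{\circ T}=I/(2m)$, and the bound $\operatorname{Var}(x^{\circ T}\Gamma x^\circ)\le C\|\Gamma\|_F^2/m^2$. □

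Each $\partial^a\psi_j(v)$ equals $M\psi_j(0)$, where $M$ multiplies coordinate $l$ by $M_l=(-\mathrm i\omega_l)^ae^{-\mathrm i\langle\omega_l,v\rangle}$.

More generally, let $M,M'$ be multiplications with $|M_l|,|M_l'|\le C(1+|\omega_l|)^{d+4}$. Let $\Gamma$ be symmetric and independent of $t_j^*$, and let $\Gamma_l$ be half the trace of its $l$-th diagonal $2\times2$ block. Hölder's inequality for Schatten norms and (T1) give $\|M^T\Gamma M'\|_F\le C\sqrt m\,\|\Gamma\|$. Hence (14) yields, conditionally on $\Gamma$,

$$\langle M\psi_j(0),\Gamma M'\psi_j(0)\rangle=\operatorname{av}\big(\Gamma_l\operatorname{Re}(\overline{M_l}M_l')\big)+O_q(\|\Gamma\|/\sqrt m),\tag{15}$$

where $O_q$ denotes a bound in $L^q$. We also use the Sobolev inequality

$$\sup_{|v-v_0|\le r}|f(v)|^2\le C\sum_{|a|\le d}\int_{|v-v_0|\le r+1}|\partial^af|^2.\tag{16}$$

**Proof of Lemma 2.2.** *Upper bounds.* The matrices $\psi_j(0)\psi_j(0)^T$ are independent, positive semidefinite and of norm $1$. Their sum has mean at most $2I$. By the matrix Chernoff inequality [18, Theorem 1.1], its norm exceeds $L$ with probability at most $2m(2e/L)^L=o(1)$.

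The multiplication that produces $\partial^a\psi_j(v)$ does not depend on $j$ and has norm $\lesssim1$. Thus $\sum_j\langle\partial^a\psi_j(v),z\rangle^2\lesssim\|z\|^2$ for each $v$ and $|a|\le d+3$. Now (16) gives (8).

*Lower bound.* Let $X_j$ be $J_j$ with the rows where $|\omega_l|>\Omega$ set to zero. For a large constant $\Omega$, at least $kd+cm$ real coordinates remain. It suffices to bound the Gram matrix of $[X_1,\dots,X_k]$ from below. Lemma A.1 gives $\mathbb EX_jX_j^T\preceq(C/m)I$.

Reveal the spikes one at a time. Let $X^{(n)}=[X_1,\dots,X_n,0,\dots,0]$. Let $H_n$ be the inverse Gram matrix of its first $n$ blocks, padded with zeros to size $kd$. Within the remaining coordinates, let $\Pi_n$ project onto the orthogonal complement of the range of $X^{(n)}$.

Since $\operatorname{tr}\Pi_n\ge cm$, (7) and (15) give

$$X_{n+1}^T\Pi_nX_{n+1}\succeq c_0I\tag{17}$$

except with conditional probability $O(m^{-q/2})$. When (17) holds, block inversion gives

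$$H_n\preceq H_{n+1}\preceq H_n+YY^T,\qquad Y=c_0^{-1/2}\big(E_{n+1}-H_nX^{(n)T}X_{n+1}\big),$$

where $E_{n+1}$ is the $(n+1)$-th block of columns of the identity. Given the first $n$ spikes,

$$\mathbb E\,YY^T\preceq C_1\big(E_{n+1}E_{n+1}^T+H_n/k\big).\tag{18}$$

For a constant $x_0\ge1$ to be chosen, set

$$x_n=x_0(1+6C_1/k)^n,\qquad\Psi_n=\operatorname{tr}(x_nI-H_n)^{-2},\qquad G=(x_{n+1}I-H_n)^{-1}.$$

Call a step *good* if (17) holds and $\operatorname{tr}(Y^TGY)\le1/2$. At the first bad step, freeze $H$ and set $\Psi$ to zero.

After a good step, the Woodbury formula gives $H_{n+1}\prec x_{n+1}I$ and $(x_{n+1}I-H_{n+1})^{-1}\preceq G+2GYY^TG$. Therefore

$$\Psi_{n+1}\le\operatorname{tr}G^2+6\operatorname{tr}(Y^TG^3Y).$$

We have $GE_{n+1}=E_{n+1}/x_{n+1}$ and $\operatorname{tr}G^3\ge kd/x_{n+1}^3$. So (18) bounds the conditional mean of $\operatorname{tr}(Y^TG^3Y)$ by $(2C_1x_n/k)\operatorname{tr}G^3$. By convexity, $\Psi_n\ge\operatorname{tr}G^2+2(x_{n+1}-x_n)\operatorname{tr}G^3$. Hence $\Psi_n$ is a nonnegative supermartingale.

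Also, $\operatorname{tr}H_n$ is nondecreasing, and (18) gives $\mathbb E\operatorname{tr}H_k\le Ck$. By Markov's inequality and the maximal inequality, there is $C_2$, independent of $x_0$, such that with probability at least $1-\pi_0$,

$$\operatorname{tr}H_n\le C_2k\quad\text{and}\quad\Psi_n\le C_2k/x_0^2\qquad\text{for all }n.$$

Suppose these two bounds hold at time $n$, and no step has been bad. Then

$$\operatorname{tr}(H_nG)\le(x_n\Psi_n\operatorname{tr}H_n)^{1/2}\le Ck/\sqrt{x_0},\qquad\|H_nG\|_F\le x_n\sqrt{\Psi_n}\le C\sqrt k.$$

Moreover $c_0\operatorname{tr}(Y^TGY)=d/x_{n+1}+\operatorname{tr}(X_{n+1}^T\Gamma X_{n+1})$, where $\Gamma=X^{(n)}H_nGH_nX^{(n)T}$ has the same nonzero eigenvalues as $H_nG$. By (14), this quantity is at most $C/\sqrt{x_0}+O_q(m^{-1/2})$.

For $x_0$ large, the step is therefore bad with conditional probability $O(m^{-q/2})$. A union bound over $k\le2m$ steps gives $H_k\preceq e^{6C_1}x_0I$ with the claimed probability. □

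**Proof of Lemma 2.3.** We work on $\mathcal G$. Let $p_l\in[0,1]$ be half the trace of the $l$-th diagonal block of $P$, so that $\operatorname{av}(p)=1-1/\alpha$. Set

$$S=\operatorname{av}(p\,\omega\omega^T),\qquad S_j=J_j^TP_jJ_j,\qquad\nu=k/(2m).$$

Then $S\succeq cI$ by (7), and $S_j\succeq\sigma I$. The projector $P_j-P$ has rank $d$. So in (15) with $\Gamma=P_j$, we may replace $\Gamma_l$ by $p_l$ at a cost $\lesssim1/m$. In particular $S_j=S+O_q(m^{-1/2})$.

We have

$$I-P=\sum_jJ_jS_j^{-1}J_j^TP_j,$$

because both sides vanish on the range of $P$ and fix each $J_i$. Let $f_l$ be real numbers depending only on the frequencies, with $|f_l|\le C(1+|\omega_l|)^{d+2}$. Multiply the identity by $\operatorname{diag}(f)$, take traces and use (15). This gives

$$\operatorname{av}(f(1-p))=\nu\operatorname{av}(fp\,\omega^TS^{-1}\omega)+O_q(m^{-1/2}).$$

Replace $f$ by $f\bar p$, and note that $\bar p=(1+\nu|\omega|^2/s)^{-1}$. With $Z=S^{-1}-I/s$, we obtain

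$$\operatorname{av}(f(\bar p-p))=\nu\operatorname{av}(f\bar pp\,\omega^TZ\omega)+O_q(m^{-1/2}).\tag{19}$$

Take for $f$ the entries of $\omega\omega^T$. By (T2),

$$sSZ=sI-S=\nu\operatorname{av}\big(\bar pp\,(\omega^TZ\omega)\,\omega\omega^T\big)+O_q(m^{-1/2}).$$

Test this identity on a unit eigenvector $e$ of $Z$ with eigenvalue $\pm\|Z\|$. Since $\nu\bar p|\omega|^2=s(1-\bar p)$, we get

$$s\|Z\|\operatorname{av}(\bar pp\,\langle\omega,e\rangle^2)\le O_q(m^{-1/2}).$$

By (T1) and $\operatorname{av}(p)\ge c$, we have $\operatorname{av}(\bar pp)\ge c'$. Then (7) gives $\|Z\|=O_q(m^{-1/2})$, and (19) gives $\operatorname{av}(f(\bar p-p))=O_q(m^{-1/2})$.

Finally, (15) gives

$$\partial^aV_j(v)=\operatorname{av}\big(p\,\partial^a(1-\cos\langle\omega,v\rangle)\big)+O_q(m^{-1/2}),$$

and $D\psi_j(v)^TP_jD\psi_j(v)=S+O_q(m^{-1/2})$. This proves (10). □

**Proof of Lemma 2.4.** Let $\mathcal G_j\supset\mathcal G$ be the event defined like $\mathcal G$, but without spike $j$. It is independent of $t_j^*$.

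On $\mathcal G_j$, the scalar quantities in (12) and (13) have the form $\langle\psi_j(0),z\rangle$, with $z$ independent of $t_j^*$ and $\|z\|\lesssim1$. By (14), their $L^q$ norms are $\lesssim m^{-1/2}$. The same bound holds for (11), by Lemma 2.3 and Rosenthal's inequality for $\hat V-V$.

Each quantity thus exceeds any fixed multiple of $\varepsilon$ with probability $\lesssim m^{-\gamma q}$. All are Lipschitz in $(v,v',t)$ with constant $\lesssim1$. Take a net of mesh $m^{-2}$, which has at most $m^{4d+3}$ points, and a union bound over this net and over $i,j$. The result follows because $\gamma q>4d+6$. □

## B Proof of Theorem 3.1

The argument is deterministic once Lemmas 2.2 and 2.4 apply. Set

$$r_1=(1-\eta)B,\qquad r_2=(1-\eta/2)B,\qquad K_*=K(r_2),\qquad\varepsilon_1=m^{-1/2+4\gamma}.$$

By convexity, $\Phi(r_2)\le(1-\eta/2)L/2$. So (6) gives $\varepsilon_1=o(K_*)$.

We study the gradient flow $\dot u_j=-D\psi_j(u_j)^T\rho(u)$ in the compact set

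$$\mathcal D=\{\|u\|_\infty\le r_2,\ \|u\|\le m^\gamma\}.$$

The initial points in the theorem, and their limit points, are interior to $\mathcal D$. Steps 1–4 concern the flow as long as it remains in $\mathcal D$.

**Step 1: reduction to one spike.** Fix $j$ and write

$$v=u_j,\qquad w=\sum_{i\ne j}J_iu_i,\qquad N=\sum_{i\ne j}n_i(u_i).$$

Then $\rho=b_j(v)+w+N$ and $\dot w=-W_j\rho-\sum_{i\ne j}J_iDn_i(u_i)^T\rho$.

Let $z$ solve $\dot z=-W_j(z+b_j(v))$ with $z(0)=w(0)$. Duhamel's formula gives

$$(w-z)(t)=-\int_0^te^{-(t-t')W_j}\Big[W_jN+\sum_{i\ne j}J_iDn_i(u_i)^T\rho\Big](t')\,\mathrm dt'.$$

The bracket lies in the range of $W_j$, where $W_j\succeq\sigma I$. So the times with $t-t'>L^2$ contribute $o(1/m)$. For the other times, and for $N$ itself, we use (12), Taylor's formula for $n_i$, and (9). We obtain

$$|D\psi_j(v)^T(N+w-z)|\lesssim\varepsilon\sup_{t'\le t}\big(\|u\|^2+\|u\|\|\rho\|\big)+1/m\lesssim\varepsilon m^{2\gamma}.$$

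Let $\mathsf y=z+(I-P_j)b_j(v)$, which lies in the range of $W_j$. Since $z+b_j=\mathsf y+P_jb_j$ and $D\psi_j^TP_jb_j=\nabla V_j$, (11) gives

$$\begin{aligned}\dot v&=-\nabla V(v)-D\psi_j(v)^T\mathsf y+\mathsf e,\qquad|\mathsf e|\le\varepsilon_1,\\ \dot{\mathsf y}&=-W_j\mathsf y+(I-P_j)D\psi_j(v)\dot v.\end{aligned}\tag{20}$$

**Step 2: the initial transient.** Write $\mathsf y=\tilde{\mathsf y}+f$, with $f(t)=e^{-tW_j}w(0)$. Then

$$\tilde{\mathsf y}(t)=(I-P_j)b_j(v(t))-\int_0^tW_je^{-(t-t')W_j}b_j(v(t'))\,\mathrm dt'.$$

We have $\|b_j\|\le2$ and $\|W_je^{-tW_j}\|\le C\min(L^C,t^{-1}e^{-\sigma t/2})$. Hence $\|\tilde{\mathsf y}\|\le C\log L$ at all times.

Suppose first that $\|u(0)\|\le r_1$. The singular value decomposition of $J_{-j}$ gives

$$\|f(t)\|\le CBt^{-1/2}e^{-\sigma t/2},\qquad\|\dot f(t)\|\le CBt^{-3/2}.$$

Let $t_0=B^{-2/3}$. Choose $T=C\log L$ so that $\|f\|\le1$ after time $T$. By (20), $v$ moves by at most $CB^{2/3}$ during $[0,t_0]$.

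On $[t_0,T]$, consider $\tilde{\mathcal E}=\frac12\|\tilde{\mathsf y}\|^2-K(v)+\langle\psi_j(v),f\rangle$. Since $\|\psi_j\|=1$, we have $|\tilde{\mathcal E}|\le CB^{4/3}$, and (20) gives

$$\frac{\mathrm d\tilde{\mathcal E}}{\mathrm dt}\le-\tfrac12|\dot v|^2+\tfrac12\varepsilon_1^2+\|\dot f\|.$$

It follows that $\int_{t_0}^T|\dot v|^2\le CB^{4/3}$. By the Cauchy–Schwarz inequality, $v$ moves by at most $CB^{2/3}\sqrt{\log L}=o(B)$ before time $T$. Therefore

$$|v(t)|\le r_1+o(B)\ \text{ for }t\le T,\qquad\|\mathsf y(t)\|\le C\log L\ \text{ for }t\ge T.\tag{21}$$

For the second class of initial points, $\sum_i|u_i(0)|\lesssim m^{\gamma/2}$. Then (12) and the exponential decay of $f$ give $|D\psi_j(v)^Tf|\le\varepsilon_1$ at all times. So (20) holds with $\tilde{\mathsf y}$ in place of $\mathsf y$ and $2\varepsilon_1$ in place of $\varepsilon_1$. With this replacement, (21) holds with $T=0$.

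**Step 3: no spike reaches distance $r_2$.** Suppose that one does. By (21), there is a time interval after $T$ on which $|v|$ goes from $(r_1+r_2)/2$ to $r_2$ while staying between these values.

On this interval, (6) gives $|\nabla V(v)|\ge cK_*$. By (20), the quantity $\Delta=|\dot v|+\|\mathsf y\|$ is at least $cK_*$, so $\varepsilon_1=o(\Delta)$. The energy $\mathcal E=\frac12\|\mathsf y\|^2-K(v)$ then satisfies

$$\dot{\mathcal E}=-\langle\mathsf y,W_j\mathsf y\rangle-|\dot v|^2+\langle\mathsf e,\dot v\rangle\le-c\Delta^2.$$

It starts below $C\log^2L$ and ends at or above $-K_*$. Since $\Delta\ge c\max(K_*,\sqrt{\mathcal E_+})$, the length of the path is at most

$$\int\Delta\,\mathrm dt\le C\int_{-K_*}^{C\log^2L}\frac{\mathrm dx}{\max(K_*,\sqrt{x_+})}\le C\log L=o(B).$$

But this length is at least $\eta B/4$, a contradiction.

**Step 4: the Euclidean norm stays small.** We claim that $\|u\|\lesssim1+\|\rho(u)\|^2$ on $\mathcal D$.

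Lemma 2.1 and (11) give $|v|^2\lesssim V_j(v)$ for $|v|\le L^2$. Near $0$ this uses the bound on second derivatives, as $V_j-V$ and its gradient vanish at $0$. By (12),

$$\langle P_jb_j(u_j),\rho\rangle=2V_j(u_j)+O(\varepsilon m^{2\gamma}|u_j|).$$

Thus $|u_j|\lesssim\chi_j+\varepsilon m^{2\gamma}$, where $\chi_j=\sup_{|v|\le L^2}|D\psi_j(v)^TP_j\rho|$.

Since $P_j\rho=P\rho+P_jJ_j(J^+\rho)_j$, (8) gives $\sum_j\chi_j^2\lesssim\|\rho\|^2$. Hence

$$\sum_j|u_j|^4\lesssim\|\rho\|^4+k\varepsilon^4m^{8\gamma}\lesssim\|\rho\|^4+1.$$

The claim follows from $\sqrt\sigma\|u\|\le\|\rho\|+\|\sum_jn_j(u_j)\|$ and (9).

Along the flow, $\|\rho\|^2$ is nonincreasing, and initially it is $\lesssim m^{\gamma/2}$. So $\|u\|$ never reaches $m^\gamma$. With Step 3, this shows that the flow stays in $\mathcal D$ forever.

**Step 5: the only critical point in $\mathcal D$ is $0$.** Apply Step 1 to a constant trajectory. Then $\mathsf y(t)\to0$, so $|\nabla V(u_j)|\le\varepsilon_1$ for all $j$. Lemma 2.1 gives $\|u\|_\infty\le C\varepsilon_1$.

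By (9), both $\rho(u)$ and $D\rho(u)u$ now equal $Ju+o(\|Ju\|)$. Their inner product vanishes at a critical point, so $u=0$.

A bounded gradient trajectory accumulates only at critical points. Therefore the flow converges to $\theta^*$.

**Step 6: discrete steps.** The Hessian $2J^TJ$ at $\theta^*$ is positive definite. So there is a ball $U$ centered at $\theta^*$ in which the flow, and all sufficiently small gradient steps, contract the distance to $\theta^*$ at a linear rate.

By compactness, at some finite time the flow has brought all the initial points into the concentric ball of half the radius. Euler schemes with steps at most $\tau_0$ converge uniformly to the flow on bounded time intervals as $\tau_0\to0$. For small $\tau_0$, every such scheme therefore enters $U$ once its steps have a large enough sum.

Let $\Lambda$ be the set of points reachable from the initial points by finitely many steps of sizes at most $\tau_0$. It is invariant under these steps, and every fixed-step sequence started in it enters $U$. It is the required strong basin. □

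## C Proof of Theorem 4.1

**Step 1: the frequencies create a well.** Fix $M>0$. We show that, with probability tending to $1$, there is a point $v_0$, depending only on the frequencies, such that $B\le|v_0|\le(1+3\eta/4)B$ and

$$\hat V(v)\ge\hat V(v_0)+M/\sqrt m\qquad\text{whenever }|v-v_0|=1.\tag{22}$$

Fix an integer $n_0$ and a unit vector $e$. For $1\le n\le n_0$, let $v_n=(1+\frac\eta4+\frac{n\eta}{2n_0})Be$. By (6) and the convexity of $\Phi$, $K=o(m^{-1/2})$ on the unit balls around these points. For $|v|\le1$, set

$$Z_n(v)=\sqrt m\,\big(\operatorname{av}(\bar p\cos\langle\omega,v_n+v\rangle)-K(v_n+v)\big).$$

The derivatives of $Z_n$ up to order $d+1$ have bounded second moments. So these processes are tight in the space of continuous functions.

Let $\bar p_\infty>0$ be the limit of $\bar p$. The mutual distances of the $v_n$ tend to infinity. By the central limit theorem and the Riemann–Lebesgue lemma, the $Z_n$ converge jointly to independent copies of a centered Gaussian process $Z$ with covariance $\frac12\mathbb E[\bar p_\infty(\xi)^2\cos\langle\xi,v-v'\rangle]$.

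The law of $Z$ has full support. Otherwise, by the Hahn–Banach theorem, a nonzero signed measure $\varsigma$ on the unit ball would satisfy $\mathbb E[\bar p_\infty(\xi)^2|\hat\varsigma(\xi)|^2]=0$, which is impossible.

Hence the event $Z(0)>\max_{|v|=1}Z(v)+M+1$ has some probability $\pi_M>0$. One of the $v_n$ satisfies (22) with limiting probability at least $1-(1-\pi_M)^{n_0}$. Since $n_0$ is arbitrary, the claim follows.

**Step 2: the well survives the projection.** Condition on typical frequencies satisfying (22). By (10) and (16),

$$\mathbb E\Big[1_{\mathcal G}\sup_{|v-v_0|\le1}|V_1-\hat V|^2\Big]\le C/m,$$

where $C$ does not depend on $M$. Choose $M$ large. Then on $\mathcal G$, outside an event of probability $\pi_0$,

$$V_1(v)\ge V_1(v_0)+1/\sqrt m\qquad\text{whenever }|v-v_0|=1.\tag{23}$$

**Step 3: the well survives the nonlinear terms.** For $k=1$ we have $g=2V_1$, and (23) suffices. Otherwise, let $h(v)=-J_{-1}^+b_1(v)$. By Lemma 2.2 and (13), $\|h\|\le C$ and $\|h\|_\infty\le2\varepsilon$. Use the coordinates

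$$u=(v,\,h(v)+\zeta),\qquad|v-v_0|\le1,\qquad\|\zeta\|\le m^{-1/5}.$$

Then $\rho=P_1b_1(v)+J_{-1}\zeta+N$, where $N=\sum_{i\ge2}n_i(h_i+\zeta_i)$.

By (9), $\|N\|\lesssim m^{-2/5}$. So $\|N\|^2$ and $\langle J_{-1}\zeta,N\rangle$ are $o(m^{-1/2})$. By (12) and Taylor's formula,

$$\langle P_1b_1(v),N\rangle=\tfrac12\mathcal T(v)+O(\varepsilon m^{-1/5}+\varepsilon^2),\qquad\mathcal T(v)=\sum_{i\ge2}\langle P_1b_1(v),D^2\psi_i(0)[h_i,h_i]\rangle.$$

To bound $\mathcal T$, condition also on $t_2^*,\dots,t_k^*$, on the event $\mathcal G_1$. Put $x=\psi_1(0)$. Then $\mathcal T(v)$ and its derivatives up to order $d$ are sums of boundedly many cubic forms

$$f(x)=\sum_i\langle x,z_i^1\rangle\langle x,z_i^2\rangle\langle x,z_i^3\rangle,\qquad\text{with }\ \Big\|\sum_iz_i^n(z_i^n)^T\Big\|\lesssim1\quad(n=1,2,3).$$

The norm bounds follow from (8) and $\|J_{-1}^+\|\le C$. Such an $f$ is odd, so $\mathbb Ef(x^\circ)=0$. The Poincaré inequality on the torus gives

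$$\mathbb Ef(x^\circ)^2\le\frac1m\mathbb E\|\nabla f(x^\circ)\|^2\lesssim\frac1m\sum_i\sum_{n<n'}\mathbb E\langle x^\circ,z_i^n\rangle^2\langle x^\circ,z_i^{n'}\rangle^2\lesssim\frac k{m^3}.$$

By Lemma A.1 and (16), $\sup_{|v-v_0|\le1}|\mathcal T|\le m^{-3/4}$ outside an event of probability $o(1)$. Thus, uniformly on our compact coordinate domain,

$$g=2V_1(v)+\|J_{-1}\zeta\|^2+o(m^{-1/2}).$$

Where $|v-v_0|=1$, (23) shows that $g$ exceeds its value at $(v_0,0)$. Where $\|\zeta\|=m^{-1/5}$, we have $\|J_{-1}\zeta\|^2\ge\sigma m^{-2/5}$, so $g$ exceeds its value at $(v,0)$.

The minimum over the domain is therefore attained in its interior, at a local minimizer of $g$. There, $\|u\|\le|v_0|+C<(1+\eta)B$, and $g\ge c$ by (11) and Lemma 2.1. Gradient descent started at this point does not move. With Theorem 3.1, this gives both bounds on $\beta_{\rm att}$. □

## D Proof of Theorem 5.1

The function $B_c$ is continuous on $(1,\infty]$, with $s=1$, $\mu=0$ and $B_c=1$ at infinity. We may therefore replace $s,\mu,B_c$ by their limits, up to $o(1)$ terms. Since $B_c\le1$, we only consider $\|u\|\le2$.

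The Hessian of $g/2$ is the quadratic form

$$Q(w)=\Big\|\sum_jD\psi_j(u_j)w_j\Big\|^2+\sum_jw_j^TD_jw_j,\qquad D_j=\langle D^2\psi_j(u_j),\rho(u)\rangle.$$

By (8) and (9), $\sum_j\|D_j\|^2\lesssim1$.

Let $e$ be a unit vector. We have $\langle\partial_e^2\psi_j(v),b_j(v)\rangle=\operatorname{av}(\langle\omega,e\rangle^2(\cos\langle\omega,v\rangle-1))$. The uniform law of large numbers and (12) then give

$$e^TD_je=(1-\langle u_j,e\rangle^2)e^{-|u_j|^2/2}-1+\langle J_{-j}^T\partial_e^2\psi_j(u_j),u_{-j}\rangle+o(1).\tag{24}$$

Apply (15) with $\Gamma=W_j$, for which $\Gamma_l=(k-1)|\omega_l|^2/(2m)$. With a net as in Lemma 2.4, we get, outside an event of probability $o(1)$ and uniformly in $j$, $e$ and $|v|\le2$,

$$\|J_{-j}^T\partial_e^2\psi_j(v)\|^2=\frac k{2m}\,\mathbb E[\xi_1^4|\xi|^2]+o(1)=\mu^2+o(1).\tag{25}$$

**Lower bound.** Fix $\beta<B_c$ and let $\|u\|\le\beta$. By (24), (25) and compactness, there is $c_1\in(0,s)$ such that $D_j\succeq-(s-c_1)I$ for every $j$.

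Let $\mathcal I=\{j:|u_j|+\|D_j\|\ge m^{-1/20}\}$, so that $|\mathcal I|\lesssim m^{1/10}$. By (9),

$$Q(w)\ge\|X\|^2-(s-c_1)\|w_{\mathcal I}\|^2-o(\|w\|^2),\qquad X=\sum_{j\in\mathcal I}D\psi_j(u_j)w_j+\sum_{i\notin\mathcal I}J_iw_i.$$

Set $z=\sum_{j\in\mathcal I}P_jD\psi_j(u_j)w_j$. Since $\varepsilon|\mathcal I|=o(1)$, (11) and (12) give $\langle z,X\rangle=(s+o(1))\|w_{\mathcal I}\|^2$.

For $i\ne j$,

$$P_{ij}-P_j=P_{ij}J_i(J_i^TP_{ij}J_i)^{-1}J_i^TP_{ij},\qquad J_i^TP_{ij}J_i\succeq\sigma I.$$

So (12) gives $P_jD\psi_j(u_j)=P_{ij}D\psi_j(u_j)+O(\varepsilon)$. The cross terms in $\|z\|^2$ are therefore $O(\varepsilon|w_i||w_j|)$, and $\|z\|^2=(s+o(1))\|w_{\mathcal I}\|^2$. By the Cauchy–Schwarz inequality,

$$\|X\|^2\ge(s-o(1))\|w_{\mathcal I}\|^2.$$

Finally, (12) with $\Gamma=I$ gives $\|\sum_{j\in\mathcal I}D\psi_j(u_j)w_j\|\le C\|w_{\mathcal I}\|$. Hence $\sqrt\sigma\|w_{\mathcal I^c}\|\le\|X\|+C\|w_{\mathcal I}\|\le C\|X\|$. Altogether $Q(w)\ge c\|w\|^2$, so $g$ is strongly convex on $\Lambda_\beta$.

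**Upper bound.** Fix $\beta\in(B_c,2)$. Since $F$ is strictly decreasing on $[0,\sqrt3]$, there are $r,h\ge0$ with $r^2+h^2<\beta^2$ and $s-1+F(r)-\mu h<0$. If $\mu=0$, take $h=0$.

Let $u_1=re$, and let $u_{-1}$ have norm $h$ and direction $-J_{-1}^T\partial_e^2\psi_1(re)$. Take

$$w_1=e,\qquad w_{-1}=-J_{-1}^+\partial_e\psi_1(re).$$

Then $\|w_{-1}\|\le C$, and (13) gives $\|w_{-1}\|_\infty\le\varepsilon$. By (9),

$$\sum_jD\psi_j(u_j)w_j=P_1\partial_e\psi_1(re)+o(1),\qquad\sum_{i\ge2}|w_i^TD_iw_i|\lesssim\varepsilon.$$

Now (11), (24) and (25) give $Q(w)=s-1+F(r)-\mu h+o(1)<0$. So $g$ is not convex on $\Lambda_\beta$. □
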